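# Exact Limits of Causal Discovery from Non-Constant Effects in Linear Gaussian DAG Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, He and Ni (2022) showed that a bivariate linear Gaussian causal graph is identifiable when its effects are non-constant functions of a covariate and its noise distribution is fixed. We determine how far this hypothesis reaches for directed acyclic graphs (DAGs) with continuous effects and no confounders. It always identifies a DAG among all DAGs if and only if the skeleton is a forest. It always identifies a DAG within its Markov equivalence class if and only if the DAG has no covered triangle. More generally, algebraic independence of every set of at most $k$ effects suffices within the class if and only if there is no covered clique on $k+2$ nodes. We also characterize the pairs of Markov equivalent DAGs that can be confused. Finally, in the worst case $(p!)^{1-o(1)}$ DAGs on $p$ nodes generate the same distribution, although every effect in each of them is strictly monotone.

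## 1 INTRODUCTION

Homogeneous Gaussian data determine a causal DAG at best up to Markov equivalence. Heterogeneous data can reveal more. If the effects change with a covariate and the noise variances do not, then a regression in the wrong direction tends to have a changing residual variance. For two variables this always happens. For more variables, changes in different effects can cancel. A practitioner who is willing to assume only that the effects change needs to know which graphs allow such cancellation, and how much of the graph it can hide.

**Related work** Zhou, He and Ni (2022) introduced the model studied here, under the name CHOD. Their bivariate theorem allows cycles and confounders, and asks only that each effect be zero or non-constant. Their multivariate theorems ask for more. The acyclic theorem assumes that certain conditional variances are non-constant, and the cyclic theorem excludes an exceptional condition. Ni (2026, Section 8.3) gives a recent review.

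For two environments, Wang et al. (2018) orient edges by the invariance of residual variances, also under a no-cancellation assumption. Wu and Drton (2023) extend the equal variance result of Peters and Bühlmann (2014) by characterizing when two DAGs with groupwise equal variances define the same family of distributions. Their framework includes the two-environment setting. Distinct families can still intersect, however, and these results do not say whether an intersection contains a model in which every effect changes. Such non-generic parameters deserve attention because effects driven by one covariate may well be related. The main simulations of Zhou et al., for example, draw all effects from three functions.

In this paper, we give necessary and sufficient graphical conditions for identifiability in causally sufficient acyclic models. We treat (i) arbitrary acyclic competitors, (ii) Markov equivalent competitors, and (iii) a given Markov equivalent pair. We then show that (iv) the worst-case number of indistinguishable DAGs is nearly $p!$. Our counterexamples remain counterexamples when cycles and confounders are allowed. The main tool is a conservation law for conditional mutual information, which we derive from the covered edge reversals of Chickering (1995).

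## 2 PRELIMINARIES OF MARKOV EQUIVALENCE

Let $\mathcal G$ be a DAG on $\{1,\dots,p\}$ with edge set $E$ and parent sets $pa(j)$. Primes refer to a second DAG $\mathcal G'$. The *skeleton* is the underlying undirected graph. A *v-structure* is a pattern $u\to v\leftarrow x$ with $u,x$ non-adjacent. A *bridge* is an edge on no undirected cycle. A *circulation* assigns real numbers to directed edges so that inflow equals outflow at every node.

We call $(q_1,\dots,q_n)$ a *covered clique* if
$$pa(q_t)=pa(q_1)\cup\{q_1,\dots,q_{t-1}\},\qquad t=2,\dots,n.$$
For $n=2$ this is the usual covered edge. For $n=3$ we call it a *covered triangle*. We use three published facts.

**(F1)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). In that case, let $R$ be the *reversal graph*. It consists of the edges on which they disagree, oriented as in $\mathcal G$. No edge of $R$ belongs to a v-structure.

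**(F2)** Reversing a covered edge gives a Markov equivalent DAG. Any Markov equivalent $\mathcal G'$ can be reached from $\mathcal G$ by reversing each edge of $R$ once, in an order in which each edge is covered when it is reversed (Chickering, 1995).

**(F3)** Take the edges whose direction differs among members of a Markov equivalence class, and call their connected components *chain components*. No edge with both ends in one chain component belongs to a v-structure. All nodes of a chain component have the same parents outside it. Both statements follow from the characterization of essential graphs by Andersson et al. (1997, Theorem 4.1).

## 3 RESULTS

### 3.1 Model

Given an observed covariate $Z=z\in[-1,1]$, let
$$X=B(z)X+\varepsilon,\qquad \varepsilon\sim N(0,S).\tag{1}$$
The graph contains $\ell\to j$ when $b_{j\ell}\not\equiv0$. Unless stated otherwise, a *model* has continuous effects, an acyclic graph, and a constant positive diagonal matrix $S=\mathrm{diag}(s_1,\dots,s_p)$. All variances and regressions are conditional on $Z=z$.

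Two models are *equivalent* if they give the same covariance matrix $\Sigma(z)$ for every $z$. This notion compares two given parameter values. Our positive results therefore hold at every parameter value satisfying their hypotheses.

A model is *heterogeneous* if the effect on every edge is non-constant. It is *$k$-free* if no set of at most $k$ edge effects satisfies a non-zero polynomial identity with constant coefficients. By continuity, 1-free and heterogeneous mean the same thing. A model is *faithful* if, for some $z$, its conditional independences are exactly those implied by its graph. Equivalent faithful models have Markov equivalent graphs.

For comparison, the acyclic theorem of Zhou et al. takes $(1,\dots,p)$ to be a causal ordering and assumes that
$$\mathrm{Var}(X_j\mid X_1,\dots,X_m)\text{ is non-constant in }z\text{ whenever }pa(j)\not\subseteq\{1,\dots,m\}.\tag{V}$$

### 3.2 Causal Structure Identifiability

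We begin with a toy example. On the complete DAG with ordering $(1,2,3)$, put $c=z/2$ and $a=\sqrt{1-2c^2}$, and let
$$b_{21}=a,\qquad b_{31}=c,\qquad b_{32}=\frac{a}{2+2c},\qquad S=\mathrm{diag}(1,1,\tfrac12).$$
All three effects are non-constant, and
$$\Sigma(z)=\begin{pmatrix}1&a&r\\ a&1+a^2&a\\ r&a&1\end{pmatrix},\qquad r=\frac{1+2c}{2+2c}.$$
Exchanging $X_1$ and $X_3$ leaves this matrix unchanged. The DAG with all three edges reversed therefore fits exactly, also with non-constant effects and constant noise variances.

Our first theorem shows that any cycle in the skeleton permits such a failure, and that nothing else does. Proofs are in Section S1.

**Theorem 1 (Arbitrary Acyclic Competitors)** *Let $\mathcal G$ be a DAG.*

*(a) If its skeleton is a forest, then a heterogeneous model on $\mathcal G$ is equivalent to no other model.*

*(b) Otherwise, some heterogeneous model on $\mathcal G$ is equivalent to a heterogeneous model on a different DAG.*

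Part (a) needs no faithfulness, and the competitor may have constant effects. In part (b), the competitor may have more edges than $\mathcal G$. If both models must be faithful, only Markov equivalent competitors remain, and the obstruction becomes much more specific.

**Theorem 2 (Markov Equivalent Competitors)** *Let $\mathcal G$ be a DAG and let $k\ge1$.*

*(a) If $\mathcal G$ has no covered clique on $k+2$ nodes, then no $k$-free model on $\mathcal G$ is equivalent to a model on another DAG in its Markov equivalence class.*

*(b) If $\mathcal G$ has such a clique, let $\mathcal G'$ be obtained by reversing all edges inside it. Then $\mathcal G$ and $\mathcal G'$ carry equivalent models that are both faithful and $k$-free.*

By (F2), a DAG is alone in its Markov equivalence class exactly when it has no covered edge. Heterogeneity moves this obstruction from covered edges to covered triangles. Each further degree of algebraic independence adds one node. In particular, for $p\ge3$, every edge of a complete DAG can be reversed even when any $p-2$ of its effects are algebraically independent.

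The examples behind part (b) come from a conservation law. Fix a sequence of reversals as in (F2). When $e=(i\to j)$ is reversed, let $P_e$ be the common parent set of $i$ and $j$, and let $\rho_e$ be their partial correlation given $X_{P_e}$. Put $I_e=-\log(1-\rho_e^2)$, which is twice their conditional mutual information. The reversal multiplies the residual variance of $i$ by $1-\rho_e^2$ and divides that of $j$ by the same number. Hence
$$\log s'_v-\log s_v=\sum_{e\in R\text{ into }v}I_e(z)-\sum_{e\in R\text{ out of }v}I_e(z).\tag{2}$$
Thus $\mathcal G'$ has constant noise variances exactly when $I(z)-I(0)$ is a circulation on $R$ for every $z$. A circulation vanishes on bridges, which leads to the following criterion.

**Theorem 3 (Pairs of Markov Equivalent Graphs)** *Two Markov equivalent DAGs carry equivalent heterogeneous models if and only if, for every bridge $i\to j$ of $R$, neither of the sets*
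$$pa(j)\setminus\{i\}\qquad\text{and}\qquad pa'(i)\setminus\{j\}$$
*contains the other. The models can then be chosen faithful. For two complete DAGs, the condition holds if and only if $R$ has no bridge.*

### 3.3 The Number of Equivalent Graphs

Disjoint copies of the toy example give $2^{\lfloor p/3\rfloor}$ equivalent DAGs. The worst case is far larger. Let $N(p)$ be the greatest number of distinct DAGs on $p$ nodes that carry mutually equivalent heterogeneous models.

**Theorem 4 (Nearly Factorial Ambiguity)** *There is an absolute constant $C_0$ such that, for all $p\ge2$,*
$$\frac{p!}{(C_0\log p)^p}\le N(p)\le\frac{p!}{2^{\lfloor p/2\rfloor}}.$$
*For any $\kappa>1$, the lower bound is achieved by faithful models on complete DAGs in which every effect is analytic, positive and strictly monotone, with $\max_z b_{j\ell}(z)>\kappa\min_z b_{j\ell}(z)$.*

Homogeneous data can leave $\log p!$ nats of uncertainty about the ordering. In the worst case, variation in every effect removes a vanishing fraction of this amount. Condition (V) excludes these examples, but it does not exclude their neighbors.

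**Corollary 1 (No Uniform Recovery under Condition (V))** *For $p\ge2$ and $\kappa>1$, there is $c>0$ with the following property. Let $\mathcal M$ consist of the models on complete DAGs that satisfy (V) for their causal ordering, and whose effects are strictly monotone, exceed $c$ everywhere, and vary by a factor greater than $\kappa$. For every sample size, every choice of covariate values and every estimator $\widehat{\mathcal G}$,*
$$\inf_{\mathcal M}\mathbb P(\widehat{\mathcal G}=\mathcal G)\le\frac{(C_0\log p)^p}{p!}.$$

## 4 EXAMPLES

**Example 1: a cycle without a covered triangle** Take the edges $1\to2$, $2\to3$, $2\to4$ and $3\to4$. The triangle is not covered, because node 1 is a parent of node 2 alone. By Theorem 2, heterogeneity identifies this graph within its Markov equivalence class. By Theorem 1, it does not always identify the graph among all DAGs.

**Example 2: a bridge that can be reversed** Let the skeleton be the union of the cliques $\{1,2,3,4\}$ and $\{1,4,5,6\}$. Orient it by the orderings $(1,2,3,4,5,6)$ and $(4,6,5,1,3,2)$. Neither DAG has a v-structure. The reversal graph consists of the triangles $\{2,3,4\}$ and $\{1,5,6\}$, joined by the bridge $1\to4$. The two sets in Theorem 3 are $\{2,3\}$ and $\{5,6\}$, so the DAGs can be confused. In general, therefore, the criterion is weaker than the absence of bridges.

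**Example 3: large effects and feedback** Our general constructions use small effects, but cancellation does not require this. Take two homogeneous linear models $(B,S)$ and $(B',S')$, possibly cyclic, with diagonal noise covariances and the same $\Sigma$. Let $W(z)$ be block diagonal, with $j$th block the planar rotation through $\pi jz$. On $2p$ nodes, use the effect matrix $W(z)(B\otimes I_2)W(z)^T$ and the noise covariance $S\otimes I_2$. Do the same for $(B',S')$. Both models have covariance $W(z)(\Sigma\otimes I_2)W(z)^T$. Every non-zero effect is a mean-zero sinusoid whose amplitude is the size of the original effect.

## 5 DISCUSSION

Among causally sufficient acyclic models, the bivariate hypothesis of Zhou et al. extends exactly to forests. Within a Markov equivalence class, it extends exactly to graphs without covered triangles. Both conditions can be checked on the graph alone. For other graphs some further assumption is necessary, although the failures occur only at special parameter values.

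Theorem 1(a) also constrains confounded acyclic competitors. Write the competitor's noise covariance as $LDL^T$, with $D$ diagonal and $L$ unit lower triangular in one of its causal orderings. Multiplying its equations by $L^{-1}$ gives an unconfounded model with that ordering. Every causal ordering of the competitor is therefore a causal ordering of the true forest.

We have not characterized identifiability when the true graph has confounders or directed cycles. Also, Theorem 4 gives $\log N(p)\sim p\log p$ but leaves a gap of order $p\log\log p$ in the next term.

# SUPPLEMENTARY MATERIALS

## S1 PROOFS

### S1.1 Analytic Tools

Suppose the off-diagonal entries of $\Sigma$ are $O(\delta)$ and its diagonal entries are $1+O(\delta^2)$. For distinct $i,j\notin T$, let $\rho_{ij\cdot T}$ be the partial correlation. Let $\beta_{ji\cdot T}$ be the coefficient of $X_i$ when $X_j$ is regressed on $X_{T\cup\{i\}}$. The Schur complement formula gives
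$$\mathrm{Var}(X_j\mid X_T)=\Sigma_{jj}-\sum_{u\in T}\Sigma_{uj}^2+O(\delta^3),\tag{3}$$
$$\rho_{ij\cdot T},\ \beta_{ji\cdot T}=\Sigma_{ij}-\sum_{u\in T}\Sigma_{iu}\Sigma_{uj}+O(\delta^3).\tag{4}$$
In our applications the remainders are analytic, so these expansions can be differentiated in the parameters.

**Lemma 1** *Let $L$ be a surjective linear map between finite-dimensional spaces, and let $\gamma\in\ker L$. Suppose $\Phi(\delta,x)$ is analytic near $\{(0,x^0+z\gamma):|z|\le1\}$ and $\Phi(0,x)=Lx$. For small $\delta$, there is an analytic curve $x_\delta(z)$, $|z|\le1$, along which $\Phi(\delta,\cdot)$ is constant. As $\delta\to0$, it converges to $x^0+z\gamma$ in $C^1[-1,1]$.*

*Proof.* Let $L^+$ be a right inverse of $L$, and consider
$$\Phi(\delta,x^0+z\gamma+L^+h)=Lx^0.$$
This holds at $(\delta,h)=(0,0)$ for every $z$, and the derivative in $h$ there is the identity. The analytic implicit function theorem, local uniqueness and compactness give an analytic solution $h(\delta,z)$ near $\{0\}\times[-1,1]$, with $h(0,z)=0$. ∎

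### S1.2 Proof of Theorem 1

**Part (a).** We remove sinks one at a time, as in Chen et al. (2019). We compare the two representations through an orthogonal matrix, as in Ghassami et al. (2020).

Let $(B',S')$ be an equivalent model and let $q$ be a sink of $\mathcal G'$. It suffices to show that $q$ is a sink of $\mathcal G$. Both equations for $X_q$ are then its regression on all other variables, so they agree. We can delete $q$ and use induction.

Suppose instead that $q\to j$ in $\mathcal G$. The function $|b_{jq}|$ takes infinitely many values, whereas $B(z)$ has finitely many zero patterns. Choose $z_0,z_1$ with the same zero pattern and with different non-zero values of $|b_{jq}|$. Since the skeleton is a forest, we can solve along its edges for an invertible $D=\mathrm{diag}(d_1,\dots,d_p)$ such that
$$B(z_1)=D^{-1}B(z_0)D.$$
By the choice of $z_0,z_1$, we have $d_j^2\ne d_q^2$.

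Put $H=(I-B(z_0))^{-1}S^{1/2}$ and $T_t=(S')^{-1/2}(I-B'(z_t))$. Then
$$\Sigma(z_0)=HH^T,\qquad \Sigma(z_1)=(D^{-1}HD)(D^{-1}HD)^T.$$
Since $T_t\Sigma(z_t)T_t^T=I$, the matrices $O_0=T_0H$ and $O_1=T_1D^{-1}HD$ are orthogonal. Consider
$$U=T_1D^{-1}T_0^{-1}=O_1D^{-1}O_0^T.$$
The first expression shows that $U$ is triangular in a causal ordering of $\mathcal G'$, with diagonal $D^{-1}$. The second shows that $U$ and $D^{-1}$ have the same Frobenius norm. Hence $U=D^{-1}$. Computing $U^TU$ shows that $O_0$ commutes with $D^{-2}$, so $(O_0)_{qj}=0$.

On the other hand, $O_0^TT_0=H^{-1}$. Because $q$ is a sink of $\mathcal G'$, the $q$th column of $T_0$ has only its diagonal entry. Comparing the $(j,q)$ entries gives
$$(O_0)_{qj}=-\sqrt{s'_q/s_j}\;b_{jq}(z_0)\ne0,$$
a contradiction.

**Part (b).** First suppose that the skeleton is connected and has no bridge. Take $S=I$ and edge effects $b\in\mathbb R^E$. Reverse a causal ordering, and regress each variable on its new predecessors. This defines analytic functions $b'(b)$ and $s'(b)$. By (3),
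$$\log s'_v=\sum_{e\text{ into }v}b_e^2-\sum_{e\text{ out of }v}b_e^2+O(\|b\|^3).$$
Moreover, $\sum_v\log s'_v=\log\det\Sigma=0$. For $w\in(0,\infty)^E$, with square roots taken coordinatewise, define
$$\Phi(\delta,w)=\delta^{-2}\big(\log s'_v(\delta\sqrt w)\big)_v.$$
This map extends analytically to $\delta=0$ and takes values in the space of vectors with sum zero. At $\delta=0$ it is the incidence map, which is onto that space by connectedness.

Every edge lies on an undirected cycle, so a generic circulation $\gamma$ has no zero entry. For each function $b'_{uv}(b)$ that is not identically zero, let $f_{uv}$ be its lowest-degree non-zero homogeneous Taylor term at $b=0$. Choose $w$ such that:

- $w_e>|\gamma_e|$ for every edge;
- the numbers $z_e=-w_e/\gamma_e$ are distinct;
- every $f_{uv}(\sqrt w)$ is non-zero.

Lemma 1 gives curves $w_\delta(z)\to w+z\gamma$ such that $s'$ is constant along $b=\delta\sqrt{w_\delta(z)}$. For small $\delta$, these effects $b$ are positive and non-constant.

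We must also show that each non-zero $b'_{uv}$ is non-constant. Divided by $\delta^{\deg f_{uv}}$, it converges to
$$g(z)=f_{uv}\big(\sqrt{w+z\gamma}\big).$$
Replacing $X_u$ by $-X_u$ negates $b'_{uv}$ and all $b_e$ on edges incident with $u$. So $f_{uv}$ is odd under this change of signs. Continue $g$ analytically along a complex loop that winds once around $z_e$ for each edge incident with $u$, and around no other $z_e$. This changes $g$ into $-g$. Since $g(0)\ne0$, the function $g$ is not constant.

For small $\delta$, both models are therefore heterogeneous. Their graphs differ, because every edge of $\mathcal G$ violates the reversed ordering.

For a general skeleton containing a cycle, delete all bridges and choose a remaining component $C$ with more than one node. Each component of $\mathcal G-C$ is joined to $C$ by at most one edge. Let $V_+$ be the union of the components that receive an edge from $C$, and let $V_-$ be the union of the others. Then $\mathcal G$ has a causal ordering with consecutive blocks $V_-,C,V_+$.

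Use the preceding construction inside $C$, and write $A_C=I-B_{CC}$ and $A'_C=I-B'_{CC}$. Give every other edge the effect $c+z$, where $c$ is a constant, and take $S=I$. Keep the equations outside $C$, and rewrite those inside $C$ as
$$A'_CX_C=A'_CA_C^{-1}B_{C,V_-}X_{V_-}+A'_CA_C^{-1}\varepsilon_C.$$
The new noise has constant diagonal covariance and is independent of the other noises. We thus have an equivalent acyclic model on a different graph.

Each new effect from $V_-$ has the form $(c+z)h(z)$, with $h$ independent of $c$. If $h\not\equiv0$, this product is constant for at most one $c$. Avoiding finitely many values of $c$ completes the proof. ∎

### S1.3 Lemmas on Reversal Graphs

In this section $\mathcal G$ and $\mathcal G'$ are Markov equivalent, and a reversal sequence from (F2) is fixed. We identify the edges of both graphs with those of their common skeleton. The first lemma is a form of the first orientation rule of Meek (1995).

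**Lemma 2** *On a shortest directed path between two nodes of $\mathcal G$, the edges that belong to $R$ form an initial segment.*

*Proof.* Nodes two steps apart on the path are non-adjacent. An unreversed edge followed by a reversed edge would therefore create a new v-structure in $\mathcal G'$. ∎

**Lemma 3** *Let $e=(i\to j)$ be a bridge of $R$, and write $P=P_e$. There are sets $M,M'$, disjoint from each other and from $P$, such that*
$$pa(j)\setminus\{i\}=P\cup M,\qquad pa'(i)\setminus\{j\}=P\cup M'.$$
*For $u\in M$, the edge $uj$ belongs to $R$, and $i\to u$ in both graphs. For $u\in M'$, the edge $iu$ belongs to $R$, and $j\to u$ in both graphs.*

*Proof.* Let $u\in P$. If $j\to u$ in $\mathcal G$, then also $i\to u$ by acyclicity. Both edges have been reversed before $e$, so $e$ lies on a triangle of $R$. This is impossible, and hence $P\subseteq pa(j)$.

Let $u\in M:=pa(j)\setminus(P\cup\{i\})$. The edge $uj$ has been reversed before $e$. It belongs to no v-structure, so $u$ and $i$ are adjacent. Their edge is not in $R$, since $e$ is a bridge. As $u\notin P$, it is directed $i\to u$. In particular, $u\notin pa'(i)$.

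The statements about $M'$ follow by running the sequence backwards. ∎

The two sets in Theorem 3 are therefore nested exactly when $M$ or $M'$ is empty.

**Lemma 4** *There are equivalent faithful models on $\mathcal G$ and $\mathcal G'$ with the following properties.*

*(i) Let $F\subseteq E$. If deleting $F\cap R$ disconnects no component of $R$, then the effects on $F$ are algebraically independent in each model.*

*(ii) On each bridge of $R$ for which $M$ and $M'$ are both non-empty, the effect is non-constant in each model.*

*Proof.* Take $S=I$ and $b\in\mathbb R^E$ near zero. Let $(b',s')$ represent the same covariance matrix on $\mathcal G'$. Define
$$y_e=\begin{cases}\mathrm{sign}(\rho_e)\sqrt{I_e},&e\in R,\\ b_e,&e\notin R.\end{cases}$$
These functions are analytic, and $y=b+O(\|b\|^2)$ by (4). Hence $y$ is a local coordinate system, in which both $b$ and $b'$ equal $y+O(\|y\|^2)$.

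Let $\Gamma\subseteq\mathbb R^E$ consist of the vectors whose restriction to $R$ is a circulation. Put
$$y=\delta\sqrt{w+\gamma},\qquad w\in[1,2]^E,\quad \gamma\in\Gamma,\quad \|\gamma\|_\infty<\tfrac12.$$
By (2), $s'$ does not depend on $\gamma$. As $\delta\to0$, both $b/\delta$ and $b'/\delta$ converge to $\sqrt{w+\gamma}$, together with their first derivatives, uniformly in $w$ and $\gamma$. In particular, all edge effects are positive for small $\delta$.

For $F$ as in (i), each edge of $F\cap R$ lies on an undirected cycle of $R$ containing no other edge of $F$. The projection $\Gamma\to\mathbb R^F$ is therefore onto. For small $\delta$, the maps $\gamma\mapsto b_F$ and $\gamma\mapsto b'_F$ are submersions at zero. Their images contain open sets, so no non-zero polynomial vanishes on either image.

For a bridge $e=(i\to j)$ as in (ii), equation (4) and Lemma 3 give
$$b_e=\rho_e-\sum_{u\in M}y_{iu}y_{uj}+O(\|y\|^3).$$
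Fix $u\in M$. Since $iu\notin R$, we can vary $\gamma_{iu}$ alone, and this leaves $\rho_e$ fixed. At $\gamma=0$,
$$\frac{\partial b_e}{\partial\gamma_{iu}}=-\frac{\delta^2}{2}\sqrt{\frac{w_{uj}}{w_{iu}}}+O(\delta^3)\ne0.$$
So $b_e$ is non-constant in $\gamma$. The same argument with $M'$ applies to $b'_e$.

Fix a sufficiently small $\delta$. Faithful linear Gaussian parameters exist for every DAG (Spirtes et al., 2000), and rescaling the variables makes $S=I$. Each unwanted conditional independence is therefore a non-trivial polynomial condition on $b$. We can thus choose $w$ so that $\gamma=0$ gives a faithful distribution.

It remains to replace $\gamma$ by a scalar covariate. Choose a basis $\gamma^{(1)},\dots,\gamma^{(d)}$ of $\Gamma$ with $\sum_t\|\gamma^{(t)}\|_\infty<1/2$. For rationally independent $\omega_1,\dots,\omega_d$, put
$$\gamma(z)=\sum_{t=1}^d\sin(\omega_tz)\,\gamma^{(t)}.$$
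Suppose an analytic function of $\gamma$ vanishes along this curve for $|z|\le1$. It then vanishes along the curve for all real $z$. By Kronecker's theorem, the full curve is dense in a neighborhood of zero in $\Gamma$, so the function vanishes identically. Both the algebraic independence and the non-constancy established above therefore hold as functions of $z$. ∎

### S1.4 Proof of Theorem 2

**Part (a).** Suppose an equivalent model exists on a Markov equivalent $\mathcal G'\ne\mathcal G$. Call a node *active* if it is incident with an edge of $R$. Fix a causal ordering of $\mathcal G$, and let $q_1$ be its first active node. Then $P=pa(q_1)$ contains no active node. Let $\tau$ be the chain component of $q_1$.

Let $Q$ be a longest covered clique of $\mathcal G$ that starts at $q_1$ and consists of active nodes of $\tau$. By assumption, $|Q|\le k+1$. Let $q$ be the member of $Q$ that comes last in $\mathcal G'$. Every other node of $P\cup Q$ is a parent of $q$ in $\mathcal G'$.

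We claim that every edge of $R$ at $q$ lies inside $Q$. We use the following observation. A node outside $P\cup Q$ that is adjacent to all of $P\cup Q$ is a child of all of them in $\mathcal G$. Indeed, it is not a parent of any node of $Q$, and acyclicity then orients its edges to $P$.

Suppose that $qv\in R$ with $v\notin Q$. Then $v\in\tau$ and $v\notin P$, so $q\to v$ in $\mathcal G$ and $v\to q$ in $\mathcal G'$. This edge belongs to no v-structure of $\mathcal G'$. Hence $v$ is adjacent to all of $P\cup Q$, and is a child of all of them in $\mathcal G$.

Among $v$ and its ancestors in $\mathcal G$, let $x$ be the earliest node that lies in $\tau$ and is a child of all of $P\cup Q$. Suppose $x$ has a parent $\ell\notin P\cup Q$. By (F3), $\ell\in\tau$, since otherwise it would be a parent of $q_1$. Again by (F3), $\ell\to x$ belongs to no v-structure, so $\ell$ is adjacent to all of $P\cup Q$. The observation now contradicts the choice of $x$. Therefore $pa(x)=P\cup Q$.

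By the maximality of $Q$, the node $x$ is not active. In particular, $x\ne v$. By Lemma 2, a shortest directed path from $x$ to $v$ has no reversed edge. Together with $q\to x$ and $v\to q$, it forms a directed cycle in $\mathcal G'$. This contradiction proves the claim.

It follows that $pa'(q)=(P\cup Q)\setminus\{q\}$. No node of $P$ is a descendant of $Q$ in $\mathcal G$. Given $X_P$, the vector $X_Q$ therefore has precision matrix $(I-B_{QQ})^TS_{QQ}^{-1}(I-B_{QQ})$. Its diagonal entry at $q$ gives
$$\frac1{s'_q}=\frac1{s_q}+\sum_{j\in Q:\,q\to j}\frac{b_{jq}(z)^2}{s_j}.$$
The sum is non-empty, because $q$ is active and all its edges inside $Q$ point towards it in $\mathcal G'$. It has at most $k$ terms. This identity contradicts $k$-freeness.

**Part (b).** Consecutive nodes of a covered clique form a covered edge. Reversing that edge leaves a covered clique on the same nodes. By repeated adjacent transpositions and (F2), $\mathcal G'$ is a DAG that is Markov equivalent to $\mathcal G$. Its reversal graph is complete on $k+2$ nodes, and stays connected after any $k$ edges are deleted. Lemma 4(i) gives the required models. ∎

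### S1.5 Proof of Theorem 3

**Sufficiency.** Apply Lemma 4(i) to each single edge that is not a bridge of $R$, and Lemma 4(ii) to the bridges.

**Necessity.** Consider equivalent models on the two graphs, and a bridge $e=(i\to j)$ with nested sets. By symmetry, assume that $M=\emptyset$ in Lemma 3. Then $pa(j)=P\cup\{i\}$, and
$$b_{ji}^2\,\mathrm{Var}(X_i\mid X_P)=\mathrm{Var}(X_j\mid X_P)-s_j=s_j\big(\exp(I_e)-1\big).\tag{5}$$
Just after $e$ is reversed, the parents of $i$ are $P\cup\{j\}$. The edges at $i$ that are reversed later are therefore exactly $i\to u$ for $u\in M'$. Hence
$$\log\mathrm{Var}(X_i\mid X_P)=\log s'_i+I_e+\sum_{u\in M'}I_{iu}.\tag{6}$$
We will show that $I_e$ and the last sum are both constant. Equations (5) and (6) then make $b_{ji}^2$ constant. By continuity $b_{ji}$ is constant, so the model is not heterogeneous.

Let $C$ be the component of $i$ in $R-e$, so that $j\notin C$. Summing (2) over $C$ shows that $I_e$ is constant.

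Let $\Delta$ be the set of nodes of $C$ that are descendants of $j$ in $\mathcal G$. It contains $M'$ and contains neither $i$ nor $j$. We claim that the edges of $R$ with exactly one end in $\Delta$ are precisely $i\to u$ for $u\in M'$. Summing (2) over $\Delta$ will then finish the argument.

Any such edge has both ends in $C$. In $\mathcal G$ it must be directed $u\to v$, where $v\in\Delta$ and $u$ is not a descendant of $j$. If $u=i$, then $v\in pa'(i)\setminus\{j\}$. Since $P\subseteq pa(j)$, we have $v\notin P$, and so $v\in M'$.

Suppose there is such an edge with $u\ne i$. Choose one for which the directed distance from $j$ to $v$ in $\mathcal G$ is smallest. Let $x\to v$ be the last edge of a shortest directed path from $j$ to $v$. This edge is not in $R$. Otherwise Lemma 2 would put the whole path in $R-e$, giving $j\in C$.

Since $u\to v$ belongs to no v-structure, $u$ and $x$ are adjacent. In $\mathcal G$ we have $u\to x$, because $u$ is not a descendant of $j$. In $\mathcal G'$ we have $x\to v\to u$, and hence $x\to u$. So $ux$ is an edge of $R-e$, and $x\in C$. Thus $x\ne j$, and $x\in\Delta$. The edge $u\to x$ contradicts the choice of $u\to v$, which proves the claim.

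**Complete DAGs.** Suppose a bridge has $u\in M$ and $v\in M'$. Then $u\to j\to v$ in $\mathcal G$, while $v\to i\to u$ in $\mathcal G'$. In a complete skeleton, the edge $uv$ must therefore belong to $R$. This puts the bridge on the cycle $i,j,u,v$ of $R$, which is impossible. Every bridge thus has nested sets. ∎

### S1.6 Proofs of Theorem 4 and Corollary 1

**Upper bound.** Choose one causal ordering for each of the equivalent models. The ordering and $\Sigma(\cdot)$ determine the model by successive regressions. Cut the ordering into consecutive pairs, with a final singleton if $p$ is odd, and forget the order inside each pair. There are $p!/2^{\lfloor p/2\rfloor}$ possible outcomes.

Suppose two models have the same outcome. Consider a pair that follows the set $T$ and appears as $(i,j)$ in the first ordering and as $(j,i)$ in the second. Then
$$s'_j=\mathrm{Var}(X_j\mid X_T)=s_j+b_{ji}(z)^2s_i.$$
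So $b_{ji}$ is constant, and heterogeneity forces it to be zero. Thus $X_i$ and $X_j$ are independent given $X_T$, and exchanging them changes neither regression. This holds for every pair on which the orderings differ, so the two models coincide.

**Lower bound.** The idea is to make most variables exchangeable within a few large classes. The remaining variables supply enough parameters to hold every residual variance constant.

Let $r=\lceil\log p\rceil$ and $m=\lceil p/(r+1)\rceil$. Label the nodes $1,\dots,m(r+1)$ in order by
$$c_1,a_1,\dots,a_r,\quad c_2,a_1,\dots,a_r,\quad\dots,\quad c_m,a_1,\dots,a_r.$$
Write $\lambda(j)$ for the label of node $j$. Introduce a parameter $u_\alpha$ for each label. Introduce a parameter $w_{\alpha\beta}>0$ for each unordered pair of labels, possibly equal, that is carried by two distinct nodes. For small $\delta$, define a positive definite matrix by
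$$\Sigma_{jj}=1+\delta^2u_{\lambda(j)},\qquad \Sigma_{j\ell}=\delta\sqrt{w_{\lambda(j)\lambda(\ell)}}\quad(j\ne\ell).$$
Every permutation that preserves labels fixes $\Sigma$. By (3), the functions
$$\Phi_j(\delta,u,w)=\delta^{-2}\{\mathrm{Var}(X_j\mid X_1,\dots,X_{j-1})-1\}$$
extend analytically to $\delta=0$, where they equal
$$L_j(u,w)=u_{\lambda(j)}-\sum_{\ell<j}w_{\lambda(j)\lambda(\ell)}.$$

The map $L$ is onto. To see this, consider the node labeled $a_i$ in block $t$. Among the parameters that pair an $a$-label with a $c$-label, its equation involves exactly $w_{a_ic_1},\dots,w_{a_ic_t}$, each with coefficient $-1$. These equations can be solved successively in $t$. The equation for $c_t$ can then be solved using $u_{c_t}$, which occurs nowhere else.

The kernel of $L$ contains the vector $(\dot u,\dot w)$ given by
$$\dot w_{a_ia_{i'}}=\dot w_{c_tc_{t'}}=1,\qquad \dot w_{a_ic_t}=-r,$$
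$$\dot u_{a_i}=i-1-r,\qquad \dot u_{c_t}=(t-1)(1-r^2).$$
Indeed, node $a_i$ in block $t$ has $(t-1)r+i-1$ predecessors with an $a$-label and $t$ with a $c$-label. For node $c_t$, the two counts are $(t-1)r$ and $t-1$. No entry of $\dot w$ is zero.

Choose $\eta>0$ with $(2+\eta)/\eta>\kappa^2$. Apply Lemma 1 in the direction $(\dot u,\dot w)$, starting from $u=0$ and $w=(1+\eta)|\dot w|$. We obtain an analytic curve $\Sigma(z)$ whose successive residual variances are all constant. Successive regressions therefore define a model of the form (1). By (4), for every $\ell<j$,
$$\delta^{-1}b_{j\ell}(z)\longrightarrow\sqrt{|\dot w_{\lambda(j)\lambda(\ell)}|\,(1+\eta\pm z)}\quad\text{in }C^1[-1,1],$$
where the sign is that of $\dot w_{\lambda(j)\lambda(\ell)}$. For small $\delta$, every effect is positive and strictly monotone, and varies by a factor greater than $\kappa$. All partial correlations are positive by (4), so the model is faithful to the complete DAG.

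Keep the first $p$ nodes. Each label $a_i$ occurs at least $n=\lfloor p/(r+1)\rfloor$ times. Permuting nodes with equal labels gives at least $(n!)^r$ equivalent models with the stated properties. Their graphs are distinct, since a complete DAG has only one causal ordering. Finally, for large $p$,
$$rn\ge p-\frac p{r+1}-r,\qquad \log n=\log p-\log\log p+O(1),$$
and hence
$$\log (n!)^r\ge rn(\log n-1)\ge p\log p-p\log\log p-O(p).$$
This proves the lower bound for large $p$. Increasing $C_0$ covers the remaining values. ∎

**Corollary 1.** We use a limiting argument of the kind in Robins et al. (2003). The $K\ge p!/(C_0\log p)^p$ models just constructed have distinct graphs and the same sampling distribution. Any estimator is therefore correct with probability at most $1/K$ under one of them, say $(B,S)$. Let $c$ be half the smallest value taken by any effect in the construction.

Relabel so that the ordering is $(1,\dots,p)$. Replace $B(z)$ by $B(z)+(1+z)\Xi$, where $\Xi$ is strictly lower triangular. Each variance in (V) is a non-constant polynomial in the effects. Its value at $z=-1$ is unchanged, and for almost every $\Xi$ its value at $z=1$ is different. So for almost every sufficiently small $\Xi$, the perturbed model belongs to $\mathcal M$.

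As $\Xi\to0$, the distribution of any fixed finite sample converges in total variation to that under $(B,S)$. The infimum of the success probability over $\mathcal M$ is therefore at most $1/K$. ∎
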